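# Failure of the BFGS method from open sets of initial data, with nonmonotone adaptive trust regions or Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone adaptive trust region method of Ahookhosh and Amini was analyzed for bounded model Hessians but implemented with BFGS updates. We show that its version with the quasi-Newton radius, without an angle safeguard, does not converge even almost surely. There are a coercive polynomial in two variables and an open set of initial points and matrices from which every unit BFGS step is accepted and the gradients stay bounded away from zero. This holds for every memory length and every acceptance threshold up to $1/5$. The same runs are produced by any Wolfe line search that tries the unit step first and has Armijo constant at most $1/10$. Failure also occurs on a relatively open set of objectives that are constant on a segment, and hence on an open set of separable least squares problems. For a second polynomial, and with positive memory, an open set of runs has nondegenerate saddle points as its only stationary accumulation points.

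**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone technique; BFGS update; Random initialization; Saddle point

## 1. Introduction

We are concerned with the problem

$$\min_{z\in\mathbb R^n} f(z),\tag{1}$$

where $f$ is twice continuously differentiable and need not be convex. The following notation is used.

- $\|\cdot\|$ is the Euclidean norm.
- $f_k=f(z_k)$, $g_k=\nabla f(z_k)$ and $Y_k=g_{k+1}-g_k$.
- $B_k$ is a symmetric positive definite matrix. The pair $(z_0,B_0)$ is called the *initial data*.

A trust region method takes its trial step $d_k$ from the subproblem

$$\min\; m_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\delta_k .\tag{2}$$

Shi and Guo [1] compute the first radius of each iteration as the length of the step that minimizes $m_k$ along a descent direction $q_k$. Ahookhosh and Amini [2] joined this rule with the nonmonotone test of Grippo, Lampariello and Lucidi [3]. Their first order theorem assumes that $B_k$ is bounded and that the angle between $q_k$ and $-g_k$ stays away from $\pi/2$. Their second order theorem assumes exact Hessians. Their experiments, however, use the BFGS update, and the variant with $q_k=-B_k^{-1}g_k$ solved every test problem. It is natural to ask what can be guaranteed for this variant.

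Its first trial step is the unit BFGS step, so the question is tied to the theory of BFGS with line searches. Powell [4] proved global convergence for convex functions. For nonconvex functions there are cycling examples by Powell [5], Dai [6] and Mascarenhas [7]. Dai [8] later found a polynomial example with unit steps, and Mascarenhas [9] obtained unit steps together with bounded level sets. Diao [10] treats arbitrary strong Wolfe constants.

As far as we know, each of these smooth examples follows one specially chosen run. They leave room for the most natural explanation of the success of BFGS, namely that bad initial data are exceptional. A statement of this kind holds for gradient descent and saddle points [11,12]. Lewis and Overton [13, Challenge 7.1] proposed one for BFGS with a weak Wolfe search: for a locally Lipschitz semialgebraic function with bounded level sets and random initial data, all cluster points should be Clarke stationary with probability one. Xie [14] has recently given examples of failure on nonsmooth convex functions.

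In this paper we show that failure can be stable even for polynomials. All our examples have two variables. We assume an acceptance threshold $\mu\le1/5$ (the value in [2] is $0.1$), or an Armijo constant at most $1/10$.

1. On a coercive polynomial, the method fails to approach any stationary point from an open set of initial data (Theorem 5.1). The unit steps satisfy the strong Wolfe conditions with any prescribed curvature constant. Thus the statement proposed in [13] is false for polynomials.
2. Among objectives that are constant on a segment, failure from an open set of initial data survives small perturbations of the objective (Theorem 5.3). This class contains the separable least squares functions $\frac12\|y\,w(x)-w_0\|^2$.
3. With positive memory, there are a coercive polynomial and an open set of initial data for which the method stops next to a nondegenerate saddle point, however small the positive tolerance (Theorem 5.4).

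These results do not contradict the theorems of [2], whose hypotheses fail along our runs.

Cycles that flatten onto a subspace, and their realization by interpolation, come from [5–9]. The new step is to make such a cycle attracting. A BFGS run depends only on the gradients at the iterates, whereas its stability depends on second derivatives there. We choose these second derivatives as feedback gains. The use of time-varying memoryless gains is borrowed from control theory, in particular from Aeyels and Willems [15]; we prove the version we need. Attracting cycles are known for the secant method for equations [16], where no descent test has to be passed.

Section 2 states the algorithm and reduces the planar BFGS iteration to scalar recurrences. Section 3 constructs two cycles, and Section 4 makes them attracting. The main theorems are proved in Section 5, and Section 6 concludes.

## 2. The algorithm and its planar form

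Let $f_{l(k)}=\max\{f_{k-j}:0\le j\le\min(k,N)\}$. For $q_k=-B_k^{-1}g_k$, the method of [2] is as follows.

**Algorithm 2.1** (Nonmonotone adaptive trust region method with BFGS updates).

Step 1. Choose $z_0$, $B_0$, constants $\mu,\rho\in(0,1)$, an integer $N\ge0$ and a tolerance $\epsilon\ge0$. Set $k=0$.

Step 2. If $\|g_k\|\le\epsilon$, stop. Otherwise set $i=0$.

Step 3. Let $d_k$ solve (2) with $\delta_k=\rho^i\|B_k^{-1}g_k\|$.

Step 4. If $f_{l(k)}-f(z_k+d_k)<-\mu\,m_k(d_k)$, increase $i$ by one and return to Step 3.

Step 5. Set $z_{k+1}=z_k+d_k$ and

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{Y_kY_k^T}{Y_k^Td_k}.\tag{3}$$

Increase $k$ by one and return to Step 2.

Any convention may be used when $Y_k^Td_k\le0$, since this will never occur.

The *unit run* from $(z_0,B_0)$ is generated by $d_k=-B_k^{-1}g_k$ and Step 5. It is defined as long as $g_k\ne0$ and $Y_k^Td_k>0$. Put

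$$\gamma_k=-g_k^Td_k,\qquad r_k=\frac{\gamma_k}{Y_k^Td_k},\qquad\text{so that}\quad g_{k+1}^Td_k=\Big(\frac1{r_k}-1\Big)\gamma_k .$$

**Lemma 2.1.** *(a) Suppose that a unit run satisfies*

$$f_k-f_{k+1}\ge\gamma_k/10,\qquad |g_{k+1}^Td_k|\le c\,\gamma_k\qquad\text{for all }k.\tag{4}$$

*Then Algorithm 2.1 follows this run until it stops, for all $\mu\le1/5$, $\rho$ and $N$. So does every line search BFGS method that tries the unit step first and accepts it under the weak or strong Wolfe conditions with constants $c_1\le1/10$ and $c_2\ge c$.*

*(b) Suppose instead that, with $f_{-1}=f_0$,*

$$\max\{f_{k-1},f_k\}-f_{k+1}\ge\gamma_k/10\qquad\text{for all }k.\tag{5}$$

*Then Algorithm 2.1 follows the run until it stops, for all $\mu\le1/5$, $\rho$ and $N\ge1$.*

**Proof.** For $i=0$, the solution of (2) is $d_k=-B_k^{-1}g_k$, and $-m_k(d_k)=\gamma_k/2$. Hence this step passes Step 4 in both cases. The Wolfe conditions follow directly from (4). □

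From now on $n=2$. We drop the index $k$, mark the next iteration by $+$, and write

$$z=(x,y),\quad d=(u,v),\quad g=(p,G),\quad e=1/\det B,\quad \Delta G=G^+-G .$$

**Lemma 2.2.** *Consider a step of a unit run with $u\ne0$, and set*

$$Z=G+r\Delta G,\qquad U=r-1+\frac{re\,Z\Delta G}{u^2},\qquad \Gamma=\frac{(r-1)^2}{r}+\frac{eZ^2}{u^2}.$$

*Then*

$$\begin{gathered}x^+=x+u,\qquad y^+=y+v,\qquad e^+=re,\\ u^+=Uu,\qquad v^+=Uv-\frac{e\gamma Z}{u^2},\qquad \gamma^+=\Gamma\gamma .\end{gathered}\tag{6}$$

**Proof.** Let $t=Y^Td=\gamma/r$ and $Y^\perp=(-Y_2,Y_1)$. The standard identity $\det B^+=(t/\gamma)\det B$ gives $e^+=re$. Together with $B^+d=Y$, it determines

$$(B^+)^{-1}=\big(dd^T+e^+Y^\perp (Y^{\perp})^T\big)/t .$$

We have $d^Tg^+=t-\gamma$. From $uY_1=t-v\Delta G$ and $up=-\gamma-Gv$ we obtain $(Y^\perp)^Tg^+=(Y^\perp)^Tg=tZ/u$. Therefore

$$d^+=(r-1)d-\frac{e^+Z}{u}\,Y^\perp,\qquad \gamma^+=\frac{(t-\gamma)^2}{t}+\frac{e^+tZ^2}{u^2}.$$

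Since $e^+t=e\gamma$, these formulas give (6). □

Define the *state*

$$X=(x,u,e,\hat v,\hat y),\qquad \hat v=v/\gamma,\quad \hat y=y/\gamma .$$

With $P=p/y$, the definition of $r$ becomes

$$1/r=1+P^+u(\hat y+\hat v)+G^+\hat v .\tag{7}$$

Thus $r$, $\Gamma$ and $X^+$ are rational functions of $(X,G,G^+,P^+)$. Substitution shows that (6) and (7) imply

$$P^+u^+\hat y^++G^+\hat v^+=-1 .\tag{8}$$

For the objective $y\,\phi(x)$ we have

$$G=\phi(x),\qquad G^+=\phi(x+u),\qquad P^+=\phi'(x+u).$$

These values define a map $X^+=T(X)$ on an open subset of $\mathbb R^5$.

When $G\ne0$ we also use the variables

$$\omega=\frac{eG^2}{u^2},\quad \nu=-G\hat v,\quad a=G\hat y,\quad \theta=\frac{G^+}{G},\quad \zeta=1+r(\theta-1).$$

In these variables (6) gives

$$\begin{gathered}U=r-1+r\omega(\theta-1)\zeta,\qquad \Gamma=\frac{(r-1)^2}{r}+\omega\zeta^2,\\ \omega^+=\frac{r\omega\theta^2}{U^2},\qquad \nu^+=\frac{\theta(U\nu+\omega\zeta)}{\Gamma},\qquad a^+=\frac{\theta(a-\nu)}{\Gamma}.\end{gathered}\tag{9}$$

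Finally, (6) is invariant under the rescalings

$$(x,u,G,e,\gamma,v,y)\mapsto\Big(\alpha x,\ \alpha u,\ \beta G,\ \frac{\alpha^2e}{\beta^2},\ \tau\gamma,\ \frac{\tau v}{\beta},\ \frac{\tau y}{\beta}\Big),\qquad \alpha\beta\ne0,\ \tau>0.\tag{10}$$

## 3. Construction of the cycles

In this section we prescribe $G_k$ and $r_k$ and solve (6). The objective is supplied afterwards.

The simplest solution is the *zigzag*

$$G_k=(-1)^k,\quad r_k=u_k=1,\quad e_k=\tfrac12,\quad \gamma_k=2^{-k},\quad (\omega_k,\nu_k,a_k)=\big(\tfrac12,\tfrac13,\tfrac29\big).$$

It travels along the $x$-axis and crosses it at every step. To close it up we use one of the two *turns* in Table 1. Within each turn, every row follows from the previous one by (6).

**Table 1.** Two solutions of (6) that reverse the direction of travel.

| Turn | $G$ | $r$ | $e$ | $u$ | $\gamma$ | $v$ | $y$ |
|---|---|---|---|---|---|---|---|
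| I | $1$ | $1$ | $1/2$ | $1$ | $1$ | $-1/3$ | $2/9$ |
| | $-1/3$ | $1$ | $1/2$ | $2/9$ | $1/18$ | $5/54$ | $-1/9$ |
| | $-1/15$ | $1$ | $1/2$ | $-1/25$ | $1/400$ | $1/48$ | $-1/54$ |
| | $1/75$ | | $1/2$ | $-1/75$ | $1/7200$ | $-1/288$ | $1/432$ |
| II | $1$ | $3/4$ | $1/2$ | $1$ | $1$ | $-4/33$ | $59/396$ |
| | $0$ | $4/3$ | $3/8$ | $-11/32$ | $11/96$ | $-1/12$ | $1/36$ |
| | $-11/32$ | | $1/2$ | $-11/32$ | $11/128$ | $1/12$ | $-1/18$ |

Both turns end with $(\omega,\nu,a)=(\frac12,\frac13,\frac29)$. They divide $|G|$ and $|u|$ by $A$, where $A=75$ for turn I and $A=32/11$ for turn II. We recover this factor slowly along a long zigzag.

Let $K$ be a large even integer and $b=A^{1/K}=1+O(1/K)$. Start with $x_0=0$, $u_0=1$ and $e_0=\frac12$. Take $K$ *straight steps*, with $r_k=1$ and $G_k=(-b)^k$. By (6), for $0\le k\le K$,

$$u_k=b^k\quad(k\text{ even}),\qquad u_k=\tfrac12(b^k+b^{k+1})\quad(k\text{ odd}).\tag{11}$$

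In particular $u_K=G_K=A$. Continue with the values of $r$ and $G$ in the chosen turn, the latter multiplied by $A$. This takes us to the index $L=K+3$ for type I, or $L=K+2$ for type II. There $u_L=-1$, $G_L=\pm1$ and $e_L=\frac12$.

Extend the data by $G_{k+L}=G_LG_k$ and $r_{k+L}=r_k$. Then $u_{k+L}=-u_k$, so $x_k,u_k,e_k,G_k$ have period $2L$.

**Lemma 3.1.** *For each type and all large even $K$, the values $\hat v_0,\hat y_0$ can be chosen so that the states have period $2L$. The resulting cycle has the following properties, with constants independent of $K$.*

*(a) There is a sequence $(\nu^{(j)},a^{(j)})\to(\frac13,\frac29)$, independent of $K$, such that*

$$(\omega_k,\nu_k,a_k)=\big(\tfrac12,\nu^{(K-k)},a^{(K-k)}\big)+O(1/K),\qquad 0\le k\le K .$$

*(b) The numbers $|u_k|,e_k,r_k,\Gamma_k,|\hat y_k|$ are bounded above and away from zero, and $G_k,\hat v_k$ are bounded. Moreover $|G_k|\ge1$, except that $G_k=0$ for type II when $k\equiv K+1\pmod L$.*

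*(c) $\sigma:=\Gamma_0\cdots\Gamma_{2L-1}\le\frac14$.*

*(d) Put $F_k=y_kG_k$. For type I, $r_k=1$ and $F_k-F_{k+1}>\gamma_k/10$ for all $k$. For type II, $F_0-F_1>\gamma_0/10$, and $\max\{F_{k-1},F_k\}-F_{k+1}>\gamma_k/10$ for all $k\ge1$.*

**Proof.** By (11), $\omega_k=\frac12+O(1/K)$ for $0\le k\le K$. Hence $\Gamma_k=\frac12+O(1/K)$ on straight steps, which gives (c).

On a straight step, (9) can be solved backwards:

$$\nu_k=\frac{1-\nu_{k+1}}{1+b},\qquad a_k=\nu_k-b\,\omega_ka_{k+1}.$$

Call this affine map $\Lambda_k$. Its coefficients are within $O(1/K)$ of those of

$$\Lambda(\nu,a)=\Big(\frac{1-\nu}2,\ \frac{1-\nu-a}{2}\Big).$$

The map $\Lambda$ fixes $(\frac13,\frac29)$ and has Lipschitz constant at most $\frac23$ in the norm $3|\nu|+|a|$. So each $\Lambda_k$ has Lipschitz constant at most $\frac34$ for large $K$.

Solving (6) backwards through the turn gives an affine map $\Theta:(\nu_L,a_L)\mapsto(\nu_K,a_K)$. By (10), it does not depend on $K$. The composition $\Lambda_0\cdots\Lambda_{K-1}\Theta$ has Lipschitz constant $O((3/4)^K)$ and moves $(\frac13,\frac29)$ by $O(1/K)$. It therefore has a fixed point $(\nu_0,a_0)=(\frac13,\frac29)+O(1/K)$. By (10), this fixed point defines states of period $2L$.

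Statement (a) follows with $(\nu^{(j)},a^{(j)})=\Lambda^j\Theta(\frac13,\frac29)$. Inside the turn, $\hat v$ and $\hat y$ are within $O(1/K)$ of the rescaled values from Table 1.

*Type I.* Here $\Theta$ fixes $(\frac13,\frac29)$, so $a^{(j)}=\frac29$, and (b) follows. Up to $O(1/K)$, the quotient $(F_k-F_{k+1})/\gamma_k$ equals $\frac19$ on straight steps. On the turn it equals $\frac5{27},\frac{29}{45},\frac{13}{27}$. This proves (d).

*Type II.* Here $\Theta(\frac13,\frac29)=(\frac4{33},\frac{59}{396})$, and induction gives

$$a^{(j)}=\frac29-\Big(-\frac12\Big)^j\,\frac{29+84j}{396}>0.09 .$$

This gives (b). For $1\le k\le K-1$ and $j=K-k$, the quotient $(F_{k-1}-F_{k+1})/\gamma_k$ is within $O(1/K)$ of

$$2a^{(j+1)}-\tfrac12a^{(j-1)}=\frac13+\frac{14}{33}\Big(-\frac12\Big)^j\ge\frac4{33}.$$

Up to $O(1/K)$, the quotient $(F_k-F_{k+1})/\gamma_k$ equals $\frac19$ for $k=0$ and $\frac{59}{396}$ for $k=K$. Finally, $(F_K-F_{K+2})/\gamma_{K+1}$ tends to $\frac{96}{11}(\frac{59}{396}-\frac{11}{576})>1$. All these numbers exceed $\frac1{10}$, and the quotients have period $L$. This proves (d). □

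**Lemma 3.2.** *The points $x_0,\dots,x_{2L-1}$ of the cycle are distinct.*

**Proof.** Eisenstein's criterion applies to $s^K-75$ at the prime $3$, and to $32s^K-11$ at the prime $11$. Hence $b$ has degree $K$ over $\mathbb Q$ for both types. By (11), the numbers $1,u_1,\dots,u_{K-1}$ are linearly independent over $\mathbb Q$. The numbers $u_0,u_K,\dots,u_{L-1}$ are rational.

If two of the points coincide, some block of at most $L$ consecutive terms $u_k$ has sum zero. Each residue modulo $L$ occurs in this block at most once, so the residues $1,\dots,K-1$ cannot occur. Up to sign, the block therefore lies in $(u_K,\dots,u_L)$. This vector is $(75,\frac{50}3,-3,-1)$ or $(\frac{32}{11},-1,-1)$, and neither contains a block with sum zero. □

We denote the states of the cycle by $\bar X_k$, and use a bar for its other quantities where needed.

## 4. Stability analysis

The cycle determines $\phi$ and $\phi'$ at the points $\bar x_k$, but leaves $\phi''$ free. We first show how such freedom can annihilate all solutions of a linear recurrence. Let $S$ be the shift, $(S\pi)_k=\pi_{k+1}$.

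**Lemma 4.1.** *Let $D$ and $Q$ be coprime real polynomials of degrees $m$ and $m-1$, with $Q(0)\ne0$. There are an integer $M$ and real numbers $\kappa_0,\dots,\kappa_{M-1}$ such that every solution of*

$$(D(S)\pi)_k=\kappa_k\,(Q(S)\pi)_k,\qquad 0\le k<M,$$

*satisfies $\pi_M=\dots=\pi_{M+m-1}=0$.*

**Proof.** The $k$-th equation maps the window $(\pi_k,\dots,\pi_{k+m-1})$ linearly to the next window. We claim that any one nonzero window can be sent to zero by finitely many gains.

Use zero gains until $(Q(S)\pi)_k\ne0$. This must happen, since otherwise $D(S)\pi=Q(S)\pi=0$, and Bézout's identity would give $\pi=0$. Rename this time as $0$.

Now regard $\pi_m,\dots,\pi_{2m-1}$ as variables, and put $\pi_{2m}=\dots=\pi_{3m-1}=0$. For $1\le k\le 2m-1$, the number $(Q(S)\pi)_k$ is a nonconstant affine function of the variables. Indeed, for $k\le m$ it contains $\pi_{k+m-1}$ with the leading coefficient of $Q$, and for $k\ge m$ it contains $\pi_k$ with coefficient $Q(0)$. Choose the variables so that none of these functions vanishes. The gains $\kappa_k=(D(S)\pi)_k/(Q(S)\pi)_k$, $0\le k<2m$, then produce this sequence. This proves the claim.

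If the product of the maps chosen so far is nonzero, apply the claim to a nonzero vector in its range. This lowers the rank, so at most $m$ repetitions give the zero map. □

We next linearize $T$ at a straight step. Put $\lambda=\phi'/\phi$. Equation (7) becomes

$$1/r=1+\theta\big[(a-\nu)\,u\lambda(x+u)-\nu\big].\tag{12}$$

At a straight step of a periodic orbit, (8) and (12) give

$$u\lambda(x)=\frac{\nu-1}{a},\qquad u\lambda(x+u)=\frac{\nu}{a-\nu}.\tag{13}$$

We describe a variation of the state by $\xi$, and the free second derivative by $\kappa$:

$$\xi=\Big(\frac{\delta(x+u)}u,\ \frac{\delta u}u,\ \frac{\delta\omega}\omega,\ \frac{\delta\nu}\nu,\ \frac{\delta a}a\Big),\qquad \kappa=\frac{u\lambda'(x+u)}{3\lambda(x+u)} .$$

By (9), (12) and (13), the derivative of $T$ in these coordinates is a matrix $J(\theta,\omega,\nu,a;\kappa)$. It is continuous for $(\theta,\omega,\nu,a)$ near the zigzag values $(-1,\frac12,\frac13,\frac29)$. There $\lambda(x+u)\neq0$, so $\kappa$ can be given any real value by the choice of $\phi''(x+u)$. Write $J(\kappa)$ for the matrix at the zigzag values.

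**Lemma 4.2.** *There are an integer $M$ and gains $\kappa_0,\dots,\kappa_{M-1}$ with $J(\kappa_{M-1})\cdots J(\kappa_0)=0$.*

**Proof.** At the zigzag both numbers in (13) equal $-3$. With $\varepsilon=\delta r$ we find

$$\frac{\delta\theta}\theta=-3\xi_2,\qquad \frac{\delta\zeta}\zeta=2\varepsilon-3\xi_2,\qquad \delta U=4\varepsilon-\tfrac92\xi_2+\xi_3,\qquad \frac{\delta\Gamma}\Gamma=4\varepsilon-6\xi_2+\xi_3 .$$

Hence (9) gives

$$\begin{aligned}
\xi_1^+&=\xi_1+\xi_2^+,\\
\xi_2^+&=-\tfrac72\xi_2+\xi_3+4\varepsilon,\\
\xi_3^+&=3\xi_2-\xi_3-7\varepsilon,\\
\xi_4^+&=3\xi_2-2\xi_4-6\varepsilon,\\
\xi_5^+&=3\xi_2-\xi_3+3\xi_4-2\xi_5-4\varepsilon,
\end{aligned}\tag{14}$$

and (12) gives

$$\varepsilon=\tfrac13(\xi_2+2\xi_4-2\xi_5)+\kappa\,\xi_1 .\tag{15}$$

Consider the polynomials

$$\begin{aligned}
h_0&=(s-1)(s+2)^2(2s^2+9s+1), & h_1&=2s(s+2)^2(4s-3),\\
h_2&=2(s-1)(s+2)^2(4s-3), & h_3&=-(s-1)(s+2)^2(14s+25),\\
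h_4&=-6(s-1)(s+2)(2s^2+5s+4), & h_5&=-(s-1)(8s^3+50s^2+83s+66).
\end{aligned}$$

Equations (14) become identities under the substitution $\varepsilon\to h_0$, $\xi_i\to h_i$, $\xi_i^+\to s h_i$.

The polynomials $h_1,\dots,h_5$ have degree four and are linearly independent. To see this, note that only $h_1$ is nonzero at $1$. Among the others, only $h_5$ is nonzero at $-2$, only $h_4$ has a simple zero there, and $h_2,h_3$ are not proportional.

It follows that every solution of (14) has the form $\xi_i=h_i(S)\pi$, $\varepsilon=h_0(S)\pi$ for a scalar sequence $\pi$. The initial vector $\xi$ determines $\pi_0,\dots,\pi_4$, and, as $h_0$ has degree five, each value of $\varepsilon$ determines one further term.

Expansion gives $h_0-\frac13(h_2+2h_4-2h_5)=sD(s)$ and $h_1=sQ(s)$, where

$$D(s)=(s-1)(2s^3+17s^2+39s+38),\qquad Q(s)=2(s+2)^2(4s-3).$$

Thus (15) says that $(D(S)\pi)_{k+1}=\kappa_k(Q(S)\pi)_{k+1}$. We have $D(-2)=-36$, $D(\frac34)<0$ and $Q(0)=-24$, so Lemma 4.1 applies with $m=4$. It provides gains that force four consecutive terms of $\pi$ to vanish. One more step makes the next term vanish, and then $\xi=0$. □

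**Lemma 4.3.** *For each type and all large even $K$, there is a polynomial $\phi$ of degree less than $6L$ such that*

$$\phi(\bar x_k)=\bar G_k,\qquad T(\bar X_k)=\bar X_{k+1}\quad\text{for all }k,\qquad \|(T^{2L})'(\bar X_0)\|\le\tfrac18 .$$

**Proof.** By Lemma 3.2 and Hermite interpolation, we may prescribe $\phi,\phi',\phi''$ at the $2L$ points $\bar x_k$. Set $\phi(\bar x_k)=\bar G_k$. Define $\phi'(\bar x_{k+1})=P^+$ by (7) with $r=\bar r_k$. This is possible because $u(\hat y+\hat v)=u\Gamma\hat y^+\ne0$. The cycle is now an orbit of $T$. By Lemma 3.1(b), the values $\phi'(\bar x_k)$ are bounded independently of $K$.

The only second derivative that enters $T'(\bar X_k)$ is $\phi''(\bar x_{k+1})$. Hence the gains of different steps can be chosen independently.

By Lemma 4.2 and continuity, there is a neighborhood of the zigzag values with the following property. Any $M$ consecutive straight steps with data in this neighborhood, and with gains $\kappa_0,\dots,\kappa_{M-1}$, have a product of derivatives of norm at most $\frac12$ in the coordinates $\xi$. By Lemma 3.1(a), there is a fixed $j_0\ge1$ such that the steps $0\le k\le K-j_0$ have their data in this neighborhood for all large $K$.

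Use these gains on the first $\lfloor (K-j_0)/M\rfloor$ blocks of $M$ steps. At most $M+j_0+3$ steps remain before the index $L$. For them put $\phi''(\bar x_{k+1})=0$. By Lemma 3.1(a,b), their derivatives are bounded independently of $K$. So are the changes of coordinates between $\delta X$ and $\xi$ at the two ends of the sequence of blocks. Consequently

$$\|(T^L)'(\bar X_0)\|=O\big(2^{-K/M}\big).$$

Treat the second half of the cycle in the same way, and take $K$ large. □

Fix such $K$ and $\phi$ for each type. To compare a continuously differentiable $f$ with $y\phi(x)$, define, for $y\ne0$,

$$E(x,y)=\Big|\frac fy-\phi(x)\Big|+\big|\partial_yf-\phi(x)\big|+\Big|\frac{\partial_xf}y-\phi'(x)\Big| .$$

On the cycle, the value corresponding to $f_k/\gamma_k$ is $\bar F_k/\bar\gamma_k$.

**Lemma 4.4.** *There are constants $C\ge1$ and $\eta_0>0$, independent of $f$, with the following properties.*

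*(a) Suppose that $g_0\ne0$, that $\|X_0-\bar X_0\|\le\eta\le\eta_0$, and that $E\le\eta/C$ on*

$$\mathcal N(\eta,\gamma_0)=\big\{(x,y):\ \min_k|x-\bar x_k|\le C\eta,\ \ \gamma_0/C\le|y|\le C\gamma_0\big\}.$$

*Then the first $2L$ steps of the unit run are defined. Along them, $X_k$, $G_k$, $r_k$, $\Gamma_k$ and $f_k/\gamma_k$ are within $C\eta$ of their values on the cycle. Moreover,*

$$\|X_{2L}-\bar X_0\|\le\eta/2,\qquad \sigma\gamma_0/2\le\gamma_{2L}\le\gamma_0/2 .$$

*(b) Let $\gamma>0$ and $z_0=(0,\gamma\bar a_0)$, and suppose that $E(z_0)\le\eta_0$. Then there is a positive definite $B_0$ for which $\gamma/2\le\gamma_0\le2\gamma$ and $\|X_0-\bar X_0\|\le C\,E(z_0)$.*

**Proof.** (a) The rational functions defined by (6) and (7) are smooth near the finitely many data of the cycle, and $r$ and $\Gamma$ are positive there. So, for $X_k$ near $\bar X_k$ and small values of $E$, the step is defined and

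$$\|X_{k+1}-T(X_k)\|\le C_1\max\{E(z_k),E(z_{k+1})\}.$$

Induction over the $2L$ steps gives a constant $C_2$ such that all the listed quantities stay within $C_2\eta$ of their values on the cycle, as long as $E\le\eta$ at the iterates and $\eta$ is small.

The next point is $z_{k+1}=(x_k+u_k,\ \gamma_k(\hat y_k+\hat v_k))$, and $\hat y+\hat v\ne0$ on the cycle. If $C$ is large and then $\eta_0$ is small, each successive point therefore lies in $\mathcal N(\eta,\gamma_0)$, as does $z_0$. Thus the induction reaches $k=2L$. It also gives

$$\|X_{2L}-T^{2L}(X_0)\|\le C_3\eta/C,$$

where $C_1,C_2,C_3$ do not depend on $C$. By Lemma 4.3, $\|T^{2L}(X_0)-\bar X_0\|\le\eta/4$ for small $\eta_0$. Taking $C\ge4C_3$ gives the bound on $X_{2L}$. The bounds on $\gamma_{2L}$ follow from $\gamma_{2L}/\gamma_0=\sigma+O(\eta)$ and Lemma 3.1(c).

(b) Let $d=(1,-\gamma\bar\nu_0)$. Identity (8) on the cycle gives

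$$\gamma_0:=-g_0^Td=\gamma\,\big(1+O(E(z_0))\big).$$

The matrix $B_0^{-1}=\big(dd^T+\frac12g_0^\perp(g_0^\perp)^T\big)/\gamma_0$ is positive definite, has determinant $\frac12$, and maps $-g_0$ to $d$. Since $\bar X_0=(0,1,\frac12,-\bar\nu_0,\bar a_0)$, the assertion follows. □

## 5. Nonconvergence results

**Theorem 5.1.** *There is a coercive polynomial $f$ in two variables with the following property. For every $c\in(0,1)$ there is a nonempty open set of initial data whose unit runs are defined for all $k$, satisfy (4), and have*

$$\|g_k\|\ge\tfrac12\qquad\text{for all }k .$$

*All these runs approach the same finite cycle of nonstationary points. They are runs of Algorithm 2.1 for all $\mu\le1/5$, $\rho\in(0,1)$, $N\ge0$ and $\epsilon<\frac12$, and of the line search methods in Lemma 2.1(a).*

**Proof.** Take the cycle of type I and its polynomial $\phi$. Choose $\beta\in(0,1)$ with $(\sigma/2)^\beta\ge\frac12$, and an integer $R\ge3$ with $(2R-1)\beta\ge2$. Define

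$$f(x,y)=y\,\phi(x)+\tfrac12y^2+\Pi(x)^{2R},\qquad \Pi(x)=\prod_{k=0}^{2L-1}(x-\bar x_k).\tag{16}$$

We have $f=\frac12(y+\phi)^2+\Pi^{2R}-\frac12\phi^2$ and $\deg\Pi^{2R}\ge12L>\deg\phi^2$. Hence $f$ is coercive.

On $\mathcal N(\gamma^\beta,\gamma)$ we have, as $\gamma\to0$,

$$E=O\big(\gamma+\gamma^{(2R-1)\beta-1}\big)=O(\gamma).$$

So Lemma 4.4(a) applies with $\eta=\gamma_0^\beta$ to all initial data in

$$\mathcal U=\big\{(z_0,B_0):\ 0<\gamma_0<\gamma_*,\ \ \|X_0-\bar X_0\|<\gamma_0^\beta\big\},$$

provided that $\gamma_*$ is small. The set $\mathcal U$ is open, because $\gamma_0$ and $X_0$ are continuous functions of the initial data where $g_0\ne0$. It is nonempty by Lemma 4.4(b), since $E(0,\gamma\bar a_0)=O(\gamma)$ and $\beta<1$.

After one period,

$$\gamma_{2L}\le\gamma_0/2,\qquad \|X_{2L}-\bar X_0\|\le\tfrac12\gamma_0^\beta\le\gamma_{2L}^\beta .$$

Thus Lemma 4.4(a) can be applied again with $\eta=\gamma_{2L}^\beta$, and so on. The run is defined for all $k$, with $\gamma_k\to0$ and $X_k-\bar X_k\to0$. In particular $z_k-(\bar x_k,0)\to0$, and $\nabla f(\bar x_k,0)=(0,\bar G_k)\ne0$.

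For all $k$, the numbers $G_k$, $r_k$, $\Gamma_k$ and $f_k/\gamma_k$ are within $C\gamma_*^\beta$ of their values on the cycle. Moreover,

$$\frac{f_k-f_{k+1}}{\gamma_k}=\frac{f_k}{\gamma_k}-\Gamma_k\frac{f_{k+1}}{\gamma_{k+1}} .$$

For small $\gamma_*$, Lemma 3.1(b,d) therefore gives (4) and $|G_k|\ge\frac12$. The last assertion follows from Lemma 2.1(a). □

Along these runs $\|B_k\|\ge\|g_k\|^2/\gamma_k\to\infty$, and the angle between $d_k$ and $-g_k$ tends to $\pi/2$. This is how the hypotheses of [2] fail.

**Corollary 5.2.** *Consider any of the methods in Lemma 2.1(a), with zero tolerance.*

*(a) If the initial data have an everywhere positive density, then on the polynomial (16) the method has no stationary cluster point with positive probability.*

*(b) For every bounded set $\Omega\subset\mathbb R^2$ there is a coercive polynomial on which the method, started with $B_0=I$ at any point of $\Omega$, has $\inf_k\|g_k\|>0$.*

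**Proof.** Part (a) is immediate. For (b), take $(z_*,B_*)\in\mathcal U$ and put

$$\tilde f(w)=t^2f\big(z_*+t^{-1}B_*^{-1/2}w\big).$$

The unit run of $\tilde f$ from $(w_0,I)$ corresponds to that of $f$ from $(z_*+t^{-1}B_*^{-1/2}w_0,\ B_*)$, and (4) is preserved. For large $t$, these initial data lie in $\mathcal U$ for all $w_0\in\Omega$. □

We now allow the objective to vary. Let $\phi$ be the polynomial of type I, and let $\mathcal I$ be a compact interval containing all the points $\bar x_k$ in its interior.

**Theorem 5.3.** *For every $c\in(0,1)$ there is $\eta_1>0$ with the following property. Let $f\in C^2(\mathbb R^2)$ be constant on $\mathcal I\times\{0\}$, and suppose that $\psi(x)=\partial_yf(x,0)$ satisfies*

$$\max_{x\in\mathcal I}\big(|\psi(x)-\phi(x)|+|\psi'(x)-\phi'(x)|\big)<\eta_1 .\tag{17}$$

*Then there is a nonempty open set of initial data whose unit runs are defined for all $k$, have bounded iterates, satisfy (4), and have $\|g_k\|\ge\frac12$ for all $k$.*

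**Proof.** We may assume that $f=0$ on the segment. By Lemma 3.1(b,d), we can fix $\eta\le\eta_0$ so small that deviations of size $C\eta$ from the cycle preserve (4) and $|G_k|\ge\frac12$. Put $\eta_1=\eta/(4C)$.

As $y\to0$, the functions $f/y$, $\partial_yf$ and $\partial_xf/y$ tend uniformly on $\mathcal I$ to $\psi$, $\psi$ and $\psi'$. Hence $E<\eta/C$ for $x\in\mathcal I$ and all small $y\ne0$. We also take $\eta$ small enough that the $C\eta$-neighborhoods of the points $\bar x_k$ lie in $\mathcal I$.

For small $\gamma_*$, Lemma 4.4(a) now applies, with this fixed $\eta$, to all initial data satisfying $0<\gamma_0<\gamma_*$ and $\|X_0-\bar X_0\|<\eta$. These conditions define an open set, which is nonempty by Lemma 4.4(b). They hold again after $2L$ steps, so the conclusion follows by induction. □

The condition on the segment holds automatically for a familiar class of problems. Consider the separable least squares objective

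$$f(x,y)=\tfrac12\|y\,w(x)-w_0\|^2,$$

with a model $w\in C^2(\mathbb R,\mathbb R^m)$, a linear parameter $y$ and data $w_0\in\mathbb R^m$. Here $f(x,0)$ is constant and $\psi=-w_0^Tw$. Thus (17) defines an open set of pairs $(w,w_0)$ in the $C^1(\mathcal I)$ topology on $w$. This set contains $w=-\phi\,w_0$ for every unit vector $w_0$. Small perturbations of the model and the data therefore do not remove the failure.

Our last result uses the nonmonotone test. It lets the method pass close to a saddle point and then climb away from it, once in every half period.

**Theorem 5.4.** *There are a coercive polynomial $f$ in two variables and a nonempty open set of initial data such that, for all $N\ge1$, $\mu\le1/5$ and $\rho\in(0,1)$, Algorithm 2.1 behaves as follows.*

*(a) For $\epsilon=0$ it does not stop. Its iterates have finitely many accumulation points. Exactly two of them are stationary, and both are nondegenerate saddle points.*

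*(b) For every $\epsilon\in(0,\frac12)$ it stops at a point where $\nabla^2f$ is indefinite. As $\epsilon\to0$, the distance from this point to the pair of saddle points tends to zero.*

**Proof.** Define $f$ by (16), and $\mathcal U$ as before, using the cycle of type II. The proof of Theorem 5.1 shows that every unit run from $\mathcal U$ is defined for all $k$ and satisfies $z_k-(\bar x_k,0)\to0$. The deviations from the cycle are uniformly small when $\gamma_*$ is small. Lemma 3.1(d) then gives (5), so Algorithm 2.1 follows the unit run by Lemma 2.1(b).

At the points of the cycle,

$$\nabla f(\bar x_k,0)=(0,\bar G_k),\qquad \nabla^2f(\bar x_k,0)=\begin{pmatrix}0&\phi'(\bar x_k)\\ \phi'(\bar x_k)&1\end{pmatrix}.$$

By Lemma 3.1(b), the gradient vanishes exactly when $k\equiv K+1\pmod L$. For these indices (8) shows that $\phi'(\bar x_k)\ne0$, so the Hessian has negative determinant. This proves (a).

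For small $\gamma_*$, the Hessian is indefinite at all iterates with $k\equiv K+1\pmod L$, and $\|g_k\|\ge\frac12$ at all other iterates. Along the former indices $g_k\to0$, so the algorithm stops at one of them. Since no $g_k$ vanishes, the stopping index tends to infinity as $\epsilon\to0$. This proves (b). □

## 6. Conclusions

Random initialization does not give the BFGS method a convergence guarantee on nonconvex problems, even for coercive polynomials in two variables. This applies to the nonmonotone adaptive trust region method with the quasi-Newton radius and $\mu\le1/5$. It also applies to Wolfe line searches that try the unit step first and have $c_1\le1/10$. For separable least squares, failure occurs on an open set of problems. With positive memory, the trust region method can also return a saddle point from an open set of initial data.

The results have limits. We have not estimated the degrees of the polynomials or the sizes of the open sets. We make no claim about the choice $q_k=-g_k$, or about implementations that enforce the angle condition of [1,2]. Finally, Theorem 5.3 gives openness only among objectives that are constant on a segment. Whether failure with positive probability can persist under all small smooth perturbations of the objective remains open.
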